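# Weight Permutation Achieves Universal Approximation by a Greedy Choice of Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chen and Qiao proved that a shallow ReLU network can approximate any continuous function on an interval when training only permutes its output weights. We give a short, self-contained proof of their three theorems by a single construction. It uses the alternating series bound and one induction, in which the sign of each small step is chosen to correct the current error. Equidistant and random initializations enter only through a counting condition, and neither needs a trainable scale or shift. For Lipschitz targets, a network of width $2n$ attains uniform error $O(1/n)$ in the equidistant case and, with high probability, $O(\log n/n)$ in the random case.

## 1. Introduction

The classical universal approximation property (UAP) says that a wide network with one hidden layer can approximate any continuous function on a compact set (Cybenko, 1989; Hornik et al., 1989; Leshno et al., 1993). Its proofs choose the weights freely. In particular, an unwanted neuron can be given the weight zero.

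Permutation training, proposed by Qiu and Suda (2020), removes this freedom. The initial weights may be rearranged, but each must be used exactly once. Cai et al. (2025) showed that ReLU networks on $[0,1]$ keep the UAP under this constraint. They treat equidistant initialization, with and without a trainable output scale and shift, and pairwise random initialization with a trainable scale and shift.

This paper gives a simpler proof by changing the order of the construction. Cai et al. first approximate the target and must then make the unused weights cancel almost exactly. We reserve an adjustable part of the network, place all the other weights, and only then fit the reserved part to the residual. The unused weights need only produce a bounded affine function. The main findings are as follows:

1. One deterministic theorem implies all three theorems of Cai et al. (2025), at every sufficiently large width.
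2. The trainable scale and shift are unnecessary for random initialization too.
3. The proof gives explicit uniform rates, of optimal order for Lipschitz targets on the equidistant grid.

### 1.1. Advantages of the present proof

The original proof builds a piecewise constant approximation from the level crossings of a polynomial. It realizes each jump with eight neurons and cancels the remaining weights by a refined alternating sum estimate. Removing the scale and shift takes two further constructions, called pseudo-copy and constant-matching. The random case needs a perturbation argument, which finds an almost equidistant subnetwork, and another cancellation.

Here the only building block is the difference of two ReLUs, and we need its height only up to a constant factor. No relation between the weights and the locations is required, so the same construction applies directly to both initializations. There is no preliminary approximation of the target, no fine cancellation and no perturbation argument.

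### 1.2. Related works

The closest work is Cai et al. (2025), which contains the only earlier proof of these theorems known to us. We keep three of its ideas: two opposite ReLUs combine into an affine function, alternating signs control a sum of such functions, and small steps can be stacked. None of its lemmas is used. Its Remarks 1 and 2 set aside the two-ReLU step and the plain alternating series bound as insufficient. Both suffice once the order of construction is changed.

Our rule for choosing signs is classical. It is delta modulation (de Jager, 1952), and its analysis is the usual stability induction for one-bit quantizers (see Daubechies and DeVore, 2003). Following a Lipschitz function by a zigzag also appears in Kolmogorov and Tikhomirov (1959). Related error feedback has been applied to quantized networks by Lybrand and Saab (2021) and Güntürk and Li (2021), where a weight value may be reused freely. Ivan and Florian (2020) studied training by sign flips experimentally.

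Reserving a flexible part in advance, to deal with whatever is left over, resembles the absorbing method in combinatorics (Rödl et al., 2006).

### 1.3. Outline

Section 2 states the theorems, and Section 3 proves them and estimates the rate. Section 4 discusses the scope of the argument, and Section 5 concludes.

## 2. Notations and main results

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$. The target is $f^*\in C([0,1])$, with modulus of continuity
$$\omega(t)=\max_{|x-y|\le t}|f^*(x)-f^*(y)|.$$

### 2.1. Neural network architecture

Write $\phi_b^\pm(x)=\max\{\pm(x-b),0\}$. Given fixed *locations* $B^{(n)}=(b_k)_{k=1}^n\in[0,1]^n$, the network of Cai et al. (2025) is
$$
f^{\mathrm{NN}}(x)=\alpha+\gamma\sum_{k=1}^n\big[p_k\phi_{b_k}^+(x)+q_k\phi_{b_k}^-(x)\big]. \tag{1}
$$
**We always take $\alpha=0$ and $\gamma=1$.**

### 2.2. Permutation of the coefficients

Given *magnitudes* $w_1,\dots,w_n\in[0,1]$, the initial coefficient vector is
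$$W^{(2n)}=(w_1,-w_1,\dots,w_n,-w_n).$$
A *permuted network* is a function (1) in which $(p_1,q_1,\dots,p_n,q_n)$ is a rearrangement of $W^{(2n)}$. Locations and magnitudes are counted with multiplicity.

### 2.3. Weight configuration and main theorems

For a positive integer $m$, put $t_i=i/m$ and divide $[0,1]$ into the *cells* $I_i=[t_{i-1},t_i]$, $1\le i\le m$. The first and last thirds of $I_i$ are $[t_{i-1},t_{i-1}+\frac1{3m})$ and $[t_i-\frac1{3m},t_i)$. These $2m$ intervals are disjoint.

**Definition 2.1.** An initialization $(B^{(n)},W^{(2n)})$ is *$(m,L)$-rich* if each of these $2m$ intervals contains at least $L$ locations, and at least $2mL$ magnitudes lie in $[\frac12,1]$.

**Theorem 2.1 (UAP for rich initializations).** *Let $f^*\in C([0,1])$ and $\varepsilon>0$, and let $m,L$ be positive integers with*
$$
6\left(\omega(1/m)+\frac{\|f^*\|+2}{m}\right)\le\frac Lm\le\frac\varepsilon3. \tag{2}
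$$
*Then every $(m,L)$-rich initialization has a permuted network with $\|f^{\mathrm{NN}}-f^*\|\le\varepsilon$.*

Such integers always exist. Take $L=\lfloor\varepsilon m/3\rfloor$ and let $m\to\infty$. Then $L/m\to\varepsilon/3$, while the left side of (2) tends to zero by uniform continuity.

**Theorem 2.2 (UAP for equidistant initialization).** *Let $f^*\in C([0,1])$ and $\varepsilon>0$. For all sufficiently large $n$, the initialization $b_k=w_k=\frac{k-1}{n-1}$ has a permuted network with $\|f^{\mathrm{NN}}-f^*\|\le\varepsilon$.*

**Theorem 2.3 (UAP for random initialization).** *Let $f^*\in C([0,1])$, $\varepsilon>0$ and $\delta\in(0,1)$. Let $(b_k)_{k=1}^n\sim\mathcal U[0,1]^n$ and $(w_k)_{k=1}^n\sim\mathcal U[0,1]^n$. For all sufficiently large $n$, with probability at least $1-\delta$ there is a permuted network with $\|f^{\mathrm{NN}}-f^*\|\le\varepsilon$.*

Theorem 2.2 contains Theorems 2.1 and 2.2 of Cai et al. (2025). Theorem 2.3 strengthens their Theorem 2.3, in which $\alpha$ and $\gamma$ may be chosen freely. As in their proof, the permutation depends on the sampled initialization.

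### 2.4. Proof ideas

The proof has three steps:

1. In every cell, reserve a small rising step and a small falling step, and leave their signs open.
2. Arrange all other coefficients into a bounded affine function $u$.
3. Choose the signs one at a time so that the steps follow $f^*-u$.

Rising steps vanish at $0$ and falling steps vanish at $1$. We therefore let the former follow $x(f^*-u)$ and the latter follow $(1-x)(f^*-u)$. This splitting is what removes the need for a shift $\alpha$.

## 3. UAP of permutation-trained networks

### 3.1. The construction of steps and the choice of signs

A *rising step on $I_i$ of height $H$* is a function $R:[0,1]\to[0,H]$ that equals $0$ on $[0,t_{i-1}]$ and $H$ on $[t_i,1]$. A *falling step* is defined in the same way, with the two constant values exchanged.

For two locations $b<b'$ in $I_i$ and a magnitude $w$, the functions
$$
w(\phi_b^+-\phi_{b'}^+)\qquad\text{and}\qquad w(\phi_{b'}^--\phi_b^-) \tag{3}
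$$
are respectively a rising and a falling step on $I_i$, of height $w(b'-b)$. Each uses the coefficient pair $(w,-w)$, and swapping these two coefficients changes its sign. Steps of the same kind on the same cell add to a step, and their heights add.

**Lemma 3.1.** *Let $0<d\le h$, and for $1\le i\le m$ let $R_i$ be a rising step on $I_i$ with height in $[d,h]$. Suppose that $g:[0,1]\to\mathbb R$ satisfies $g(0)=0$, and $|g(x)-g(y)|\le d$ whenever $x,y$ lie in the same cell. Then there are signs $\sigma_i\in\{-1,1\}$ such that*
$$\Big\|g-\sum_{i=1}^m\sigma_iR_i\Big\|\le h+2d.$$
*The same holds for falling steps if $g(0)=0$ is replaced by $g(1)=0$.*

*Proof.* Write $e=g-\sum_j\sigma_jR_j$. The value $e(t_{i-1})$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. We can therefore choose successively $\sigma_i=1$ if $e(t_{i-1})\ge0$, and $\sigma_i=-1$ otherwise.

Every step other than $R_i$ is constant on $I_i$. For $x\in I_i$ this gives
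$$e(x)=e(t_{i-1})-\sigma_iR_i(x)+g(x)-g(t_{i-1}),$$
and so, by the choice of $\sigma_i$,
$$
|e(x)|\le\big|\,|e(t_{i-1})|-R_i(x)\big|+d. \tag{4}
$$
Assume that $|e(t_{i-1})|\le h+d$, which holds for $i=1$ because $e(0)=0$. Since $0\le R_i\le h$, inequality (4) gives $|e|\le h+2d$ on $I_i$. Since $d\le R_i(t_i)\le h$, it also gives $|e(t_i)|\le h+d$, so the induction continues.

For falling steps, apply the reflection $x\mapsto1-x$. ∎

### 3.2. Bound the unused part of the network

**Lemma 3.2.** *Take any $r\ge0$ locations and any $r$ magnitudes in $[0,1]$. The corresponding $2r$ coefficients can be assigned to the corresponding $2r$ basis functions so that the sum is $u(x)=\beta x-\eta$ with $\beta,\eta\in[0,1]$.*

*Proof.* Label the locations as $\bar b_1\ge\dots\ge\bar b_r$ and the magnitudes as $\bar w_1\ge\dots\ge\bar w_r$. Since $\phi_b^+(x)-\phi_b^-(x)=x-b$, we may take
$$
u(x)=\sum_{k=1}^r(-1)^{k-1}\bar w_k\big[\phi_{\bar b_k}^+(x)-\phi_{\bar b_k}^-(x)\big]
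=x\sum_{k=1}^r(-1)^{k-1}\bar w_k-\sum_{k=1}^r(-1)^{k-1}\bar w_k\bar b_k .
$$
Both $(\bar w_k)$ and $(\bar w_k\bar b_k)$ are nonincreasing sequences in $[0,1]$. The alternating sum of any such sequence $(c_k)$ lies in $[0,1]$, because it equals both $(c_1-c_2)+(c_3-c_4)+\cdots$ and $c_1-(c_2-c_3)-\cdots$. ∎

### 3.3. Proof of Theorem 2.1

Put $h=L/m$.

**a) Reserve the steps.** In each cell $I_i$, select $L$ locations from the first third and $L$ from the last third. Match the two groups into $L$ pairs $b<b'$, so that
$$\frac1{3m}\le b'-b\le\frac1m.$$
For each pair, form both functions in (3), each with its own magnitude from $[\frac12,1]$. Richness allows this without using any magnitude twice.

Summing over the $L$ pairs gives a rising step $R_i^+$ and a falling step $R_i^-$ on $I_i$, both with height in $[h/6,h]$. Whatever signs they later receive, the $2m$ steps use exactly $2mL$ coefficient pairs and both basis functions at each of $2mL$ locations.

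**b) Place the unused coefficients.** There remain $n-2mL$ locations and equally many magnitudes. Lemma 3.2 arranges them into an affine function $u$ with $\|u\|\le1$ and slope in $[0,1]$. Hence
$$
f^{\mathrm{NN}}=u+\sum_{i=1}^m\sigma_i^+R_i^++\sum_{i=1}^m\sigma_i^-R_i^- \tag{5}
$$
is a permuted network for every choice of signs $\sigma_i^\pm\in\{-1,1\}$. The function $u$ does not depend on these signs.

**c) Split the residual.** Let $F=f^*-u$, and set
$$g^+(x)=xF(x),\qquad g^-(x)=(1-x)F(x).$$
Then $g^++g^-=F$ and $g^+(0)=g^-(1)=0$. For $x,y$ in the same cell, (2) gives
$$
|g^\pm(x)-g^\pm(y)|\le|F(x)-F(y)|+\frac{\|F\|}m
\le\omega(1/m)+\frac1m+\frac{\|f^*\|+1}m\le\frac h6 .
$$

**d) Choose the signs.** Apply Lemma 3.1 with $d=h/6$, once to $g^+$ and the rising steps, and once to $g^-$ and the falling steps. With the resulting signs, the network (5) satisfies
$$
\|f^*-f^{\mathrm{NN}}\|
\le\Big\|g^+-\sum_i\sigma_i^+R_i^+\Big\|+\Big\|g^--\sum_i\sigma_i^-R_i^-\Big\|
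\le\frac{8h}3\le\varepsilon. \qquad ∎
$$

### 3.4. Proof of Theorem 2.2

Fix $m,L$ satisfying (2), and let $n\ge4mL$. Each third of a cell is a half-open interval of length $\frac1{3m}\ge\frac L{n-1}$, so it contains at least $L$ grid points. By symmetry, at least $n/2\ge2mL$ grid points lie in $[\frac12,1]$. The initialization is thus $(m,L)$-rich, and Theorem 2.1 applies. ∎

### 3.5. Proof of Theorem 2.3

Fix $m,L$ satisfying (2). The number of locations in a given third has distribution $\mathrm{Bin}(n,\frac1{3m})$. The number of magnitudes in $[\frac12,1]$ has distribution $\mathrm{Bin}(n,\frac12)$.

Richness asks that $2m+1$ such counts reach the thresholds $L$ or $2mL$, which do not depend on $n$. By the law of large numbers, each count falls short with probability tending to zero. By the union bound, the initialization is $(m,L)$-rich with probability at least $1-\delta$ for all large $n$, and Theorem 2.1 applies. ∎

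### 3.6. Estimate the approximation rate

The three theorems are now proved. For Lipschitz targets, $L$ can be chosen independently of $m$, which yields explicit rates.

**Corollary 3.1.** *Let $f^*$ be $K$-Lipschitz, and put $L=\lceil6(K+\|f^*\|+2)\rceil$.*

1. *For equidistant initialization and $n\ge4L$, some permuted network has uniform error at most $24L^2/n$.*
2. *For random initialization, let $\delta\in(0,1)$ and $M=\max\{8L,\,24\ln(n/\delta)\}$. If $n\ge M$, then with probability at least $1-\delta$ some permuted network has uniform error at most $6LM/n$.*

*Proof.* Condition (2) holds for every $m$ with $\varepsilon=3L/m$. For the first claim, take $m=\lfloor n/(4L)\rfloor\ge n/(8L)$ in Section 3.4.

For the second, take $m=\lfloor n/M\rfloor\ge n/(2M)$. The counts in Section 3.5 have means $n/(3m)\ge M/3$ and $n/2\ge mM/2$. Each mean is at least twice the required threshold and at least $8\ln(n/\delta)$.

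The Chernoff bound states that a binomial variable $X$ with mean $\mu$ satisfies $\mathbb P[X\le\mu/2]\le e^{-\mu/8}$ (Mitzenmacher and Upfal, 2005, Theorem 4.5). Richness therefore fails with probability at most $(2m+1)\delta/n\le\delta$. ∎

**Remark.** On the equidistant grid, the order $1/n$ is optimal over the class of $1$-Lipschitz functions bounded by $1$, even with free coefficients. Let $f^*$ be the distance to the grid. Every network (1) is affine between adjacent grid points. Comparing values at two such points and their midpoint shows that its error is at least $\frac1{4(n-1)}$.

## 4. Discussion and future work

### 4.1. Other initializations

The proof uses only the counts in Definition 2.1. In particular, the locations need not be independent of the magnitudes. The threshold $\frac12$ can also be replaced by any $c\in(0,\frac12]$, if the factor $6$ in (2) is replaced by $3/c$ and we take $d=ch/3$. Theorem 2.3 therefore holds for i.i.d. locations from any law with support $[0,1]$, and i.i.d. magnitudes from any law on $[0,1]$ other than the point mass at zero.

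The argument does rely on one-dimensional inputs and on coefficients that come in pairs $\pm w_k$. Both are also hypotheses of the original theorems, and we do not remove them here.

### 4.2. Computing the permutation

Once $m$ and $L$ are fixed, the permutation is found by sorting the locations and magnitudes and making two passes over the cells. This takes $O(n\log n)$ operations and uses only the values $f^*(i/m)$. Whether the gradient-guided algorithm of Qiu and Suda (2020) reaches the same accuracy is a separate question.

## 5. Conclusion

The unused weights of a permutation-trained network do not have to cancel. Sorting makes their contribution a bounded affine function, and a reserved family of steps corrects that function while following the target. This proves the UAP for equidistant and pairwise random initializations by one argument, with no trainable parameter besides the permutation.
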